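# The Price of Indefiniteness in Kernel Networks with $l^q$-Norm Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which regularization parameters $\eta_m$ make the $l^q$ kernel network, $1\le q\le 2$, consistent when nothing is assumed about the marginal distribution. For every $C^2$ symmetric kernel with linearly independent sections, in dimension at least two, the necessary and sufficient condition is $\eta_m\to0$ and $\liminf m^{\theta}\eta_m>0$. The exponent takes only two values: $\theta=3q/2-1$ if the kernel is definite up to finitely many eigenvalues, and $\theta=q/2$ otherwise. The same dichotomy appears in learning rates. For smooth kernels and a source condition of order $\beta\le1$, the best exponent attainable by any expansion over the sample is $\beta$ in the second case, and at least $\min\{2\beta,1\}$ in the first.

## 1. Introduction

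Regression learning seeks a rule for predicting a real output from finitely many examples. Let the input space $\mathcal X$ be the closure of a bounded connected open set $\Omega\subset\mathbb R^n$. Let $\rho$ be a probability distribution on $\mathcal X\times\mathbb R$ with marginal $\rho_{\mathcal X}$ and regression function $f_\rho(x)=\mathbb E(y\mid x)$. The risk $\mathcal E(f)=\int(f(x)-y)^2d\rho$ satisfies [1]

$$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2,\tag{1}$$

where $\|\cdot\|_\rho$ is the norm of $L^2_{\rho_{\mathcal X}}$. We observe the first $m$ terms $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ of an independent sequence with law $\rho$, and write $\mathcal E_{\mathbf z}(f)=\frac1m\sum_i(f(x_i)-y_i)^2$.

For a Mercer kernel $K$ with reproducing kernel Hilbert space $\mathcal H_K$, the standard estimator is

$$f_{\mathbf z,\gamma}=\arg\min_{f\in\mathcal H_K}\{\mathcal E_{\mathbf z}(f)+\gamma\|f\|_K^2\};\tag{2}$$

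see [1, 2]. Coefficient based regularization dispenses with positive semidefiniteness. Put $K_u=K(\cdot,u)$, $f_\alpha=\sum_i\alpha_iK_{x_i}$ and $\mathcal H_{K,\mathbf x}=\{f_\alpha:\alpha\in\mathbb R^m\}$. For $1\le q\le2$ and $\eta=\eta_m>0$, the $l^q$ kernel network is $f_{\mathbf z}=f_{\alpha_{\mathbf z}}$, where

$$\alpha_{\mathbf z}\in\arg\min_{\alpha\in\mathbb R^m}\{\mathcal E_{\mathbf z}(f_\alpha)+\eta\|\alpha\|_{q,m}^q\},\qquad\|\alpha\|_{q,m}^q=m^{q-1}\sum_{i=1}^m|\alpha_i|^q.\tag{3}$$

Any measurable choice of minimizer is allowed.

A framework for such sample dependent spaces was given by Wu and Zhou [3]. The case $q=2$ is treated in [4–6], with minimax rates under source and capacity conditions in [6]. For $q=1$, the first rates [7, 8] required regularity of $\rho_{\mathcal X}$. Sun and Wu [9] removed this requirement by a stepping-stone comparison with the $l^2$ solution.

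Our starting point is the work of Qu and Sun [10], who extended that method to $1\le q\le2$. For arbitrary marginals they obtained the rate $m^{-t\min\{\beta,1\}}$ when $\eta=m^{-t}$ and $t<q/(2+p)$. Here $p$ is a capacity exponent and $\beta$ is the order of a source condition. Further rates for $q=1$ appear in [11], and a related scheme in Kreĭn spaces is studied in [12].

These results give sufficient conditions. They leave open how much regularization an arbitrary marginal actually demands, and whether anything is lost by giving up positive semidefiniteness.

In this paper we answer both questions. The critical size of $\eta_m$ does not depend on capacity. It depends only on whether the kernel has infinitely many eigenvalues of both signs. For $q=2$ it is $m^{-2}$ for the Gaussian and multiquadric kernels, and $m^{-1}$ for the sigmoid kernel. The two levels coincide only at $q=1$.

## 2. Assumptions and Main Results

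All distributions have bounded outputs, $|y|\le M$. We write $K\in C^s$ if $K$ is the restriction of a compactly supported $C^s$ function on $\mathbb R^{2n}$, in the Hölder sense for noninteger $s$. Put $\kappa=\|K\|_\infty$.

We call $\rho$ *attainable* if $f_\rho$ lies in the $L^2_{\rho_{\mathcal X}}$-closure of $\operatorname{span}\{K_u:u\in\operatorname{supp}\rho_{\mathcal X}\}$. No estimator in $\mathcal H_{K,\mathbf x}$ can be consistent otherwise. For finite sets $S,T$, write $K[S,T]=(K(x,u))_{x\in S,u\in T}$ and $K[S]=K[S,S]$.

**Definition 1.** A symmetric kernel $K$ has *finite index* if, for $K$ or for $-K$, the number of negative eigenvalues of the kernel matrix is bounded over all finite subsets of $\mathcal X$. Otherwise it has *infinite index*. It is *nondegenerate* if the sections $K_u$, $u\in\Omega$, are linearly independent. Set

$$\theta=\begin{cases}3q/2-1&\text{if $K$ is symmetric and of finite index},\\ q/2&\text{otherwise}.\end{cases}\tag{4}$$

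The Gaussian and multiquadric kernels are nondegenerate and of finite index [13].

If $0\in\Omega$ and $b\ne0$, the sigmoid kernel $\tanh(x\cdot u+b)$ is nondegenerate and of infinite index. Indeed, on a generic line through the origin, finitely many nonconstant sections have disjoint sets of complex poles. Moreover, the functionals $\partial_1^j|_{x=0}$ are orthogonal for the form defined by $K$. Their squares have the signs of the Taylor coefficients of $\tanh(t+b)$, and both signs occur infinitely often by Pringsheim's theorem.

Our main result is the following criterion.

**Theorem 2.** *Let $n\ge2$ and $1\le q\le2$, and let $K\in C^2$ be symmetric and nondegenerate. The following are equivalent.*

(a) *$\|f_{\mathbf z}-f_\rho\|_\rho\to0$ in probability for every attainable $\rho$.*

(b) *$\|f_{\mathbf z}-f_\rho\|_\rho\to0$ almost surely for every attainable $\rho$.*

(c) *$\eta_m\to0$ and $\liminf_{m\to\infty} m^\theta\eta_m>0$.*

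*If $\liminf m^\theta\eta_m=0$, there is a noise-free attainable $\rho$ for which the error tends to infinity in probability along a subsequence. The implication (c)$\Rightarrow$(b) holds for every $n$ and every $K\in C^s$ with $s>0$, symmetric or not.*

For learning rates we use the source condition of [10]. With $L_Kg=\int K_u\,g(u)\,d\rho_{\mathcal X}(u)$, it reads

$$f_\rho=(L_KL_K^*)^{\beta/2}g_\rho\quad\text{for some }g_\rho\in L^2_{\rho_{\mathcal X}}.\tag{5}$$

**Theorem 3.** *Let $K\in C^s$, $2n/(n+2s)<p<2$ and $1\le q\le 2$. Assume (5) with $0<\beta\le1$, and take*

$$\lambda=m^{-\min\{\theta/q,\;1/(2\beta+p)\}},\qquad\eta=\lambda^{2\beta+q(1-\beta)}.$$

*For every $0<\delta<1$ there is a constant $C$, independent of $m$, such that for each large $m$, with confidence $1-\delta$,*

$$\mathcal E(f_{\mathbf z})-\mathcal E(f_\rho)\le C\,m^{-\min\{2\beta\theta/q,\;2\beta/(2\beta+p)\}}.\tag{6}$$

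For infinite index, the first exponent in (6) equals $\beta$. No method of choosing the coefficients improves it.

**Theorem 4.** *Let $n\ge2$, and let $K$ be continuous, symmetric, nondegenerate and of infinite index. Let $0<\beta\le1$ and $0<\omega_m\to0$. There is a noise-free $\rho$ with $|y|\le1$ satisfying (5) such that, with probability tending to one along a subsequence,*

$$\inf_{f\in\mathcal H_{K,\mathbf x}}\|f-f_\rho\|_\rho^2\ge\omega_m\,m^{-\beta}.$$

*The same holds if $f$ is clipped to $[-1,1]$.*

Letting $p\to0$ gives the following consequence. By a learning exponent we mean a number $e$ such that the error is $O(m^{-e})$ in probability for every $\rho$ satisfying (5).

**Corollary 5.** *Let $n\ge2$ and $0<\beta\le1$, and let $K\in C^\infty$ be symmetric and nondegenerate. If $K$ has infinite index, the supremum of the learning exponents of all algorithms with output in $\mathcal H_{K,\mathbf x}$ equals $\beta$, and (3) has this supremum for every $q$. If $K$ has finite index, the supremum for (3) with $q=2$ is at least $\min\{2\beta,1\}$.*

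For $q=\beta=1$ and smooth $K$, (6) gives $m^{-1+\epsilon}$, where [10] gives $m^{-1/2+\epsilon}$.

Our counterexamples have atomic marginals. We do not settle necessity in Theorem 2 for nonsymmetric kernels, or for infinite index when $n=1$. Nor do we claim that (6) is optimal for finite index.

## 3. Comparison of Norms on the Hypothesis Space

In Sections 3 and 4, functions are restricted to $A=\operatorname{supp}\rho_{\mathcal X}$. We write $\langle f,g\rangle_{\mathbf x}=\frac1m\sum_if(x_i)g(x_i)$, with seminorm $\|\cdot\|_{\mathbf x}$. Constants $C,c>0$ are independent of $m$ and may change from line to line. Note that $\sum_i|\alpha_i|\le\|\alpha\|_{q,m}\le\|\alpha\|_{2,m}$.

For $0<p<2$, call $\mathcal F\subset C(A)$ a *$p$-class* if it is convex, symmetric and bounded in some Hölder norm, and its uniform covering numbers satisfy $\log\mathcal N(\mathcal F,\epsilon)\le C\epsilon^{-p}$.

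The next lemma combines local approximation with Maurey's sampling argument and a greedy argument; compare [14, 15].

**Lemma 6.** *Let $K\in C^s$. The closed absolutely convex hull $\mathcal B$ of $\{K_u:u\in A\}$ is a $p$-class whenever $2n/(n+2s)<p<2$. If $K$ is symmetric and positive semidefinite on $A$, the unit ball of $\mathcal H_K$ is a $p$-class for some $p<2$.*

*Proof.* Put $\sigma=\min\{s,1\}$. The set $\mathcal B$ is bounded in the $\sigma$-Hölder norm. In the second case $\|K_x-K_{x'}\|_K^2\le C|x-x'|^\sigma$, so the unit ball is Hölder bounded as well. At a cost $O(\epsilon)$ we may therefore restrict evaluation points, and the centres used in $\mathcal B$, to a net $T\subset A$ of size polynomial in $1/\epsilon$.

For $\mathcal B$, expand in $u$ on cubes of side $h$. This gives $K_u=P_u+Q_u$, where $\|Q_u\|_\infty\le Ch^s$ and all $P_u$ lie in a bounded subset of a space of dimension $O(h^{-n})$. Combinations of the $P_u$ have entropy $O(h^{-n}\log(2/\epsilon))$.

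By random sampling and Hoeffding's inequality, an absolutely convex combination of the $Q_u$ is within $\epsilon$ on $T$ of an average of $k=\lceil Ch^{2s}\epsilon^{-2}\log(2/\epsilon)\rceil$ elements of $\{0,\pm Q_u:u\in T\}$. There are at most $(2|T|+1)^k$ such averages. Taking $h=\epsilon^{2/(n+2s)}$ gives entropy $O(\epsilon^{-2n/(n+2s)}\log^2(2/\epsilon))$.

For the unit ball, let $E$ be spanned by the sections at an $h$-net of $A$. Components in $E$ have entropy $O(h^{-n}\log(2/\epsilon))$. The component $Q_x$ of $K_x$ orthogonal to $E$ has norm at most $b=Ch^{\sigma/2}$.

If $f\perp E$ and $|f(x)|>\epsilon$ for some $x\in T$, subtracting $\pm\epsilon b^{-2}Q_x$ lowers $\|f\|_K^2$ by at least $\epsilon^2/b^2$. Hence $f$ is within $\epsilon$ on $T$ of a sum of at most $b^2/\epsilon^2$ such terms. Taking $h=\epsilon^{2/(n+\sigma)}$ gives any $p>2n/(n+\sigma)$. ∎

We use Dudley's inequality in the following form [16, Section 8.1]. Suppose a centred process $V_f$ has sub-Gaussian increments for a metric of diameter $D$, and $V_0=0$. Put $I=\int_0^D\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$. Then $\mathbb E\sup|V_f|\le CI$, and $\sup|V_f|\le C(I+D\sqrt t)$ with confidence $1-2e^{-t}$.

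Part (i) below uses the self-bounding argument of Rudelson [17]. Bounds of this type with additional logarithms appear in [18]. Part (ii) is what allows $\eta_m$ to be exactly of critical order.

**Lemma 7.** *Let $\mathcal F$ be a $p$-class, and consider the inequality*

$$\|f\|_\rho^2\le8\|f\|_{\mathbf x}^2+\frac\tau m\qquad\text{for all }f\in\mathcal F.\tag{7}$$

(i) *For every $\delta>0$ there is $\tau$ such that, for each $m$, (7) holds with confidence $1-\delta$.*

(ii) *For every $\tau>0$, almost surely (7) holds for all large $m$.*

*Proof.* By scaling, assume $\|f\|_\infty\le1$ on $\mathcal F$. For $0<b\le1$ and $r>0$, put

$$\mathcal G=\{\min(|f|,b):f\in\mathcal F,\ \|f\|_\rho\le r\},\qquad Z=\sup_{g\in\mathcal G}\big|\|g\|_{\mathbf x}^2-\|g\|_\rho^2\big|.$$

For $g,g'\in\mathcal G$ we have $\|g^2-g'^2\|_{\mathbf x}\le2\sqrt{r^2+Z}\,\|g-g'\|_\infty$. Symmetrization and Dudley's inequality give

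$$\mathbb EZ\le Cm^{-1/2}b^{1-p/2}\sqrt{r^2+\mathbb EZ}.$$

Each $g^2$ is bounded by $b^2$ and has variance at most $b^2r^2$. Bousquet's inequality [19] therefore gives $Z\le2\mathbb EZ+br\sqrt{2t/m}+2b^2t/m$ with confidence $1-e^{-t}$. Consequently,

$$mr^2\ge C_1(b^{2-p}+b^2t)\quad\Longrightarrow\quad\mathbb P(Z>r^2/4)\le e^{-t}.\tag{8}$$

For (i), take $b=1$, $t=\log(1/\delta)$ and $r^2=\tau/m$ with $\tau$ large. If $Z\le r^2/4$, every $f$ with $\|f\|_\rho=r$ has $\|f\|_{\mathbf x}^2\ge3r^2/4$. Functions of larger norm can be scaled down to this case, and those of smaller norm satisfy (7) trivially.

For (ii), put $r_j^2=\tau2^{-j-1}$. Call $j$ *$k$-bad* if some $f\in\mathcal F$ satisfies

$$\|f\|_\rho=r_j,\qquad\int_{|f|>1/k}f^2\,d\rho_{\mathcal X}>r_j^2/2.$$

Partition $A$ into $N\le Ck^{C}$ cells on which every $f\in\mathcal F$ oscillates by at most $1/(2k)$. If $j$ is $k$-bad, the set $\{|f|>1/k\}$ has mass at least $r_j^2/2$, so it meets a cell $Q$ of mass at least $r_j^2/(2N)$. On that cell $|f|\ge1/(2k)$. Thus

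$$r_j^2/(2N)\le\rho_{\mathcal X}(Q)\le4k^2r_j^2.$$

A given cell satisfies this for at most $1+\log_2(8k^2N)$ values of $j$. The number of $k$-bad indices is therefore polynomially bounded in $k$.

No index is $1$-bad. Let $k_j$ be the largest $k\le j$ for which $j$ is not $k$-bad. If $k_j=k$, then $j=k$ or $j$ is $(k+1)$-bad. Hence $k_j\to\infty$ and $\sum_je^{-k_j}<\infty$.

Apply (8) with $m=2^j$, $r=r_j$, $b=1/k_j$ and $t=k_j$. Its hypothesis holds for large $j$. By Borel–Cantelli, almost surely for large $j$, every $f\in\mathcal F$ with $\|f\|_\rho=r_j$ satisfies

$$2^{-j}\sum_{i\le2^j}f(x_i)^2\ge r_j^2/2-r_j^2/4.$$

For $2^j\le m<2^{j+1}$ this gives $\|f\|_{\mathbf x}^2\ge r_j^2/8$. Scaling as before proves (7). ∎

Suppose now that $K$ has finite index. Replacing $K$ by $-K$ does not change the algorithm, so we always assume that the number of negative eigenvalues is the bounded one.

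Approximating measures by finitely supported ones shows that $L_K$ has finitely many negative eigenvalues $-\mu_j$. Let $\phi_j\in C^s$ be corresponding orthonormal eigenfunctions, and define

$$G(x,u)=K(x,u)+2\sum_j\mu_j\phi_j(x)\phi_j(u),\qquad Uf=f-2\sum_j\langle f,\phi_j\rangle_\rho\,\phi_j.$$

Then $G\in C^s$ and $L_G=|L_K|$, so $G$ is positive semidefinite on $A$. Since $\langle f,\phi_j\rangle_G=\mu_j^{-1}\langle f,\phi_j\rangle_\rho$, the map $U$ is an isometry of both $L^2_{\rho_{\mathcal X}}$ and $\mathcal H_G$.

We also have $UG_u=K_u$ and $\langle f_\alpha,\phi_j\rangle_\rho=-\mu_j\sum_i\alpha_i\phi_j(x_i)$. Therefore

$$\begin{aligned}\|f_\alpha\|_G^2&=\sum_{i,l}\alpha_i\alpha_lG(x_i,x_l)=\sum_i\alpha_if_\alpha(x_i)+2\sum_j\mu_j^{-1}\langle f_\alpha,\phi_j\rangle_\rho^2\\&\le m^{1/q-1/2}\|\alpha\|_{q,m}\|f_\alpha\|_{\mathbf x}+C_\rho\|f_\alpha\|_\rho^2.\end{aligned}\tag{9}$$

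The last step uses $(\sum\alpha_i^2)^{1/2}\le m^{1/q-1}\|\alpha\|_{q,m}$, which holds because $q\le2$.

**Proposition 8.** *Let $K\in C^s$. The inequality*

$$\|f_\alpha\|_\rho\le4\|f_\alpha\|_{\mathbf x}+\tau\,m^{-\theta/q}\|\alpha\|_{q,m}\qquad\text{for all }\alpha\in\mathbb R^m\tag{10}$$

*holds in both senses of Lemma 7, with $m$ large in part (i).*

*Proof.* For a general kernel, apply (7) to $f_\alpha/\|\alpha\|_{q,m}\in\mathcal B$ and rename $\tau$. For finite index, apply (7) to the unit ball of $\mathcal H_G$ and insert (9). When $m\ge2\tau C_\rho$, this gives

$$\|f_\alpha\|_\rho^2\le16\|f_\alpha\|_{\mathbf x}^2+2\tau m^{1/q-3/2}\|\alpha\|_{q,m}\|f_\alpha\|_{\mathbf x}.$$

Since $1/q-3/2=-\theta/q$, (10) follows. ∎

## 4. Error Bounds of $l^q$-Regularization

**Lemma 9.** *Let $\mathcal F$ be a $p$-class and $R,t>0$. The following holds with confidence $1-2e^{-t}$. Whenever the objective in (3) is no larger at $\alpha$ than at $\alpha^*$, and $\Delta=f_\alpha-f_{\alpha^*}\in R\mathcal F$,*

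$$\tfrac14\|\Delta\|_{\mathbf x}^2+\eta\|\alpha\|_{q,m}^q\le2\|f_{\alpha^*}-f_\rho\|_{\mathbf x}^2+\eta\|\alpha^*\|_{q,m}^q+C\Big(\frac{R^p}m\Big)^{2/(2+p)}+\frac{Ct}m.\tag{11}$$

*Proof.* Given the inputs, the variables $\xi_i=y_i-f_\rho(x_i)$ are independent, centred and bounded. By Dudley's inequality, with the stated confidence,

$$\sup\{\langle\xi,f\rangle_{\mathbf x}:f\in R\mathcal F,\ \|f\|_{\mathbf x}\le r\}\le Cm^{-1/2}\big(R^{p/2}r^{1-p/2}+r\sqrt t\big).$$

Take $r^2$ to be a large multiple of $(R^p/m)^{2/(2+p)}+t/m$. The right side is then at most $r^2/8$. By scaling, $2\langle\xi,f\rangle_{\mathbf x}\le(r^2+\|f\|_{\mathbf x}^2)/4$ on all of $R\mathcal F$.

Comparing the two objectives gives

$$\|f_\alpha-f_\rho\|_{\mathbf x}^2+\eta\|\alpha\|_{q,m}^q\le\|f_{\alpha^*}-f_\rho\|_{\mathbf x}^2+\eta\|\alpha^*\|_{q,m}^q+2\langle\xi,\Delta\rangle_{\mathbf x}.$$

Now use $\|f_\alpha-f_\rho\|_{\mathbf x}^2\ge\frac12\|\Delta\|_{\mathbf x}^2-\|f_{\alpha^*}-f_\rho\|_{\mathbf x}^2$. ∎

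*Proof of (c)$\Rightarrow$(b) in Theorem 2.* Fix $\epsilon>0$ and a finite sum $g=\sum_jc_jK_{u_j}$, with $u_j\in A$, such that $\|g-f_\rho\|_\rho\le\epsilon$. Spread each $c_j$ evenly over the sample points in a small fixed ball about $u_j$.

These balls have positive mass. By the strong law, almost surely for large $m$, this defines $\alpha^*$ with

$$\|f_{\alpha^*}-g\|_\infty\le\epsilon,\qquad\|\alpha^*\|_{q,m}=O(1),\qquad\limsup\|f_{\alpha^*}-f_\rho\|_{\mathbf x}\le2\epsilon.$$

Put $\Delta=f_{\mathbf z}-f_{\alpha^*}$. Comparison with $\alpha=0$, together with (c), gives

$$\|\Delta\|_{\mathbf x}=O(1),\qquad\|\alpha_{\mathbf z}-\alpha^*\|_{q,m}=O(m^{\theta/q}).\tag{12}$$

For a general kernel this implies $\Delta\in O(\sqrt m)\,\mathcal B$. For finite index, (10) gives $\|\Delta\|_\rho=O(1)$, and then (9) gives $\|\Delta\|_G=O(\sqrt m)$.

In either case Lemma 9 eventually applies, with $R=\sqrt m\log m$ and $t=2\log m$. Since $p<2$ and $\eta\to0$, Borel–Cantelli gives $\limsup\|\Delta\|_{\mathbf x}^2\le32\epsilon^2$ almost surely.

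Finally, use (12) and (10) with $\tau$ arbitrarily small. This yields $\limsup\|f_{\mathbf z}-f_\rho\|_\rho\le25\epsilon$ almost surely. ∎

For rates we need a quantitative stepping stone. As in [9, 10], its coefficients are controlled in $l^2$. For finite index we use regularized quadrature weights, as in [20].

**Lemma 10.** *Let $K\in C^s$ and $u\in L^2_{\rho_{\mathcal X}}$. With confidence $1-\delta$ there is $\alpha^*$ such that*

$$\|\alpha^*\|_{2,m}\le C\|u\|_\rho,\qquad\|f_{\alpha^*}-L_Ku\|_\rho+\|f_{\alpha^*}-L_Ku\|_{\mathbf x}\le Cm^{-\theta/q}\|u\|_\rho,$$

*where $C$ is independent of $u$ and $m$.*

*Proof.* For a general kernel take $\alpha_i^*=u(x_i)/m$. Then $\mathbb E\|\alpha^*\|_{2,m}^2=\|u\|_\rho^2$. Both squared errors have expectation at most $10\kappa^2\|u\|_\rho^2/m$; for the empirical error at $x_j$, separate the term $i=j$. Apply Markov's inequality.

For finite index, let $v\in\mathcal H_G$ solve

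$$\frac1m\sum_iv(x_i)G_{x_i}+\frac vm=L_Gu,$$

and put $\alpha_i^*=v(x_i)/m$. Taking the inner product with $v$ gives

$$Q:=\|v\|_{\mathbf x}^2+\|v\|_G^2/m=\langle u,v\rangle_\rho.$$

Lemma 7(i) gives $\|v\|_\rho^2\le CQ$. Hence $\|v\|_\rho$ and $\|\alpha^*\|_{2,m}=\|v\|_{\mathbf x}$ are at most $C\|u\|_\rho$.

Applying $U$ to the equation for $v$ gives $f_{\alpha^*}-L_Ku=-Uv/m$. The claim follows because $\|Uv-v\|_\infty\le C\|v\|_\rho$ and $\theta/q\le1$. ∎

*Proof of Theorem 3.* Put $R_0=\lambda^{\beta-1}$. The choice of parameters gives

$$\eta R_0^q=\lambda^{2\beta},\qquad m^{-\theta/q}R_0\le\lambda^\beta,\qquad(R_0^p/m)^{2/(2+p)}+1/m\le2\lambda^{2\beta}.$$

Truncate the singular value expansion of (5) at level $\lambda$. This produces $u$ with $\|u\|_\rho\le CR_0$ and $\|L_Ku-f_\rho\|_\rho\le C\lambda^\beta$. By Lemma 10 and Markov's inequality, with confidence $1-\delta/3$ there is $\alpha^*$ with

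$$\|\alpha^*\|_{q,m}\le CR_0,\qquad\|f_{\alpha^*}-f_\rho\|_\rho+\|f_{\alpha^*}-f_\rho\|_{\mathbf x}\le C\lambda^\beta.$$

Fix $B\ge1$. On the segment from $\alpha^*$ to $\alpha_{\mathbf z}$, let $\alpha$ be the last point with $\|\alpha-\alpha^*\|_{q,m}\le BR_0$. By convexity, Lemma 9 applies with $\mathcal F=\mathcal B$, $R=BR_0$ and $t=\log(6/\delta)$. It gives

$$\|f_\alpha-f_{\alpha^*}\|_{\mathbf x}^2+\eta\|\alpha\|_{q,m}^q\le CB^{2p/(2+p)}\lambda^{2\beta},$$

with $C$ independent of $B$. Since $2p/(2+p)<1$, a large fixed $B$ forces $\|\alpha-\alpha^*\|_{q,m}<BR_0$. Thus $\alpha=\alpha_{\mathbf z}$.

Proposition 8, with confidence $1-\delta/3$, now gives $\|f_{\mathbf z}-f_{\alpha^*}\|_\rho\le C\lambda^\beta$. This proves (6). ∎

## 5. Lower Bounds by Nearly Singular Kernel Matrices

In this section $K$ is continuous, symmetric and nondegenerate. Call a finite set $T\subset\Omega$ *regular* if $K[T]$ is invertible, and *singular* otherwise.

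Every finite set has a regular superset. Indeed, if $e$ is a nonzero null vector of $K[T]$, then $\sum_{s\in T}e_sK_s$ is nonzero at some point of $\Omega\setminus T$. Adjoining that point raises the rank by two and so lowers the nullity by one.

For regular $T$, define the Schur complement

$$K^T(x,u)=K(x,u)-K[x,T]\,K[T]^{-1}K[T,u].$$

It vanishes when either argument lies in $T$, and its sections at points of $\Omega\setminus T$ are linearly independent. For $S$ disjoint from $T$, the matrix $K[T\cup S]$ is congruent to $K[T]\oplus K^T[S]$.

The next lemma uses the freedom to move points past one another in dimension two, as in Mairhuber's theorem [21]. Precisely, the tuples of $N$ distinct points of a connected open subset of $\mathbb R^n$, $n\ge2$, form a path connected space.

**Lemma 11.** *Let $n\ge2$, let $K$ have infinite index, and let $F$ be regular. Then $F$ has a regular superset and a singular superset of the same cardinality.*

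*Proof.* Suppose not. For each $N$, the sets obtained by adding $N$ points to $F$ are then all regular or all singular. Call $N$ regular in the first case. The number $0$ is regular.

If $N$ and $N+1$ are regular, so is $N+2$. Otherwise, take $T\supset F$ with $N$ added points. Then $K^T(x,u)^2=K^T(x,x)K^T(u,u)\ne0$ on $(\Omega\setminus T)^2$. By connectedness $K^T$ has rank one, contradicting nondegeneracy.

If $1$ is not regular, $K^F$ has zero diagonal. It is not identically zero, so $2$ is regular, and hence all its off-diagonal values are nonzero. Its $3\times3$ determinants are twice a product of such values, so $3$ is regular too.

Thus every $N\ge2$ is regular. By connectedness, the determinant for $N$ added points has a constant sign $s_N$.

Fix $T\supset F$ with $N\ge2$ added points. The diagonal of $K^T$ has constant sign on $\Omega\setminus T$. Define

$$J(x,u)=\pm K^T(x,u)\big/\sqrt{K^T(x,x)K^T(u,u)},$$

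with the sign chosen so that $J(x,x)=1$. For $x\ne u$, the quantity $1-J(x,u)^2$ has sign $s_Ns_{N+2}$.

Fix $x\ne u_0$. By the intermediate value theorem, every small circle about $u_0$ contains antipodal points $u,u'$ with $J(x,u)=J(x,u')=:a$. Put $c=J(u,u')$. Then

$$\det J[\{x,u,u'\}]=(1-c)(1+c-2a^2).$$

As the circle shrinks, $c\to1$ and the second factor tends to $2(1-J(x,u_0)^2)$. Both factors eventually have sign $s_Ns_{N+2}$, so the determinant is positive. This says that $s_{N+3}=s_{N+1}$.

Hence $s_Ns_{N+1}$ is constant for $N\ge3$. After the first three added points, every new point contributes an eigenvalue of the same sign. At most $|F|+3$ eigenvalues of any kernel matrix have the other sign. This holds on $\Omega$ by interlacing, and on $\mathcal X$ by continuity. It contradicts infinite index. ∎

A *finite model* is a finitely supported probability measure $\nu$ on $\Omega$, with a deterministic label in $[-1,1]$ at each atom. An *$\epsilon$-extension* is a finite model $(1-\epsilon)\nu+\epsilon\nu'$ that keeps the old labels, where $\nu'$ is supported on new points.

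We shall force the network to be large at an atom that is too light to be sampled. Such atoms are a known device in lower bounds for linear predictors [22]. Here the kernel is prescribed, and each available centre also carries a label that enters the loss.

**Proposition 12.** *Under the assumptions of Theorem 2, suppose $\liminf m^\theta\eta_m=0$. For every finite model, $0<\epsilon<1$ and $k\in\mathbb N$, there are an $\epsilon$-extension $\rho$ and $m\ge k$ such that, with confidence $1-1/k$, every minimizer satisfies $\|f_{\mathbf z}-f_\rho\|_\rho^2\ge k$.*

*Proof.* Take $m$ large along a subsequence on which $m^\theta\eta_m\to0$. We add a fixed number of *light* atoms, with label $0$ and masses of order $1/m$. A fixed number of other new atoms share the rest of the mass $\epsilon$ equally. These and the old atoms are *heavy*.

For some $w\in(0,1)$ independent of $m$, heavy atoms have mass at least $2w$. With probability tending to one, all their empirical frequencies are at least $w$.

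Let $\hat w_s$ be the frequency of a sampled atom $s$, and let $\bar\alpha_s=\sum_{i:x_i=s}\alpha_i$. By Hölder's inequality,

$$\|\alpha\|_{q,m}^q\ge\sum_s\hat w_s^{1-q}|\bar\alpha_s|^q,\tag{13}$$

with equality when each $\bar\alpha_s$ is spread evenly.

First enlarge the old support to a regular set $F$, using heavy atoms with label $0$.

*Case 1: infinite index.* Join the two supersets in Lemma 11 by a path, keeping $F$ fixed, and stop at the first singular set $S_0$. For each small $\lambda>0$, this path contains a set $S=S_\lambda$ for which the least singular value of $K[S]$ is $\lambda$. Moreover, $S_\lambda\to S_0$ as $\lambda\to0$.

Let $e$ be a unit vector with $K[S]e=\pm\lambda e$. Since $K[F]$ is invertible, the rows indexed by $F$ give $|e_F|\le C|e_{S\setminus F}|$ for small $\lambda$. Thus $|e_{S\setminus F}|^2\ge2c_0$ for a fixed $c_0>0$.

Make the points of $S\setminus F$ heavy. Give them the label vector $\pm e_{S\setminus F}$, with the sign of $e_F\cdot y_F$. Then $|e\cdot y_S|\ge2c_0$.

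By nondegeneracy, there is a finite $W\subset\Omega\setminus S_0$ such that $K[W,S_0]$ is injective. For small $\lambda$, the set $W$ misses $S$ and $K[W,S]$ is uniformly bounded below. Give each point of $W$ mass $1/(2k|W|m)$. With confidence $1-1/k$, the sample misses $W$ and all heavy frequencies are at least $w$.

On this event, the labels are interpolated by the coefficients $K[S]^{-1}y_S$, whose norm is at most $C/\lambda$. By the equality case of (13), the minimum in (3) is at most $C\eta\lambda^{-q}$.

Take $\lambda=B\eta^{1/q}$ with $B$ large and fixed. Every minimizer then satisfies $|K[S]\bar\alpha-y_S|\le c_0$. Therefore

$$c_0\le|e\cdot K[S]\bar\alpha|\le\lambda|\bar\alpha|.$$

It follows that $\max_W|f_{\mathbf z}|\ge c\eta^{-1/q}$. Consequently,

$$\|f_{\mathbf z}-f_\rho\|_\rho^2\ge c\,(m^{q/2}\eta)^{-2/q}\longrightarrow\infty.$$

*Case 2: finite index.* Choose $F$ so that $K[F]$ also has the largest possible number of negative eigenvalues. Then $H=K^F$ is positive semidefinite. By nondegeneracy it is strictly positive definite on $\Omega\setminus F$.

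Take a small ball on whose square $H>0$, and distinct points $u,u'$ in it. The ratio $H_u/H_{u'}$ is not constant there. Hence some combination $\psi$ of $H_u$ and $H_{u'}$ satisfies $\psi(a_0)=0$ and $\partial_v\psi(a_0)\ne0$, for a point $a_0$ of the ball and a direction $v$.

Put $a_t=a_0+tv$, $F'=F\cup\{a_0\}$, $J=K^{F'}$ and $D_t=J_{a_t}/t$. The kernel $J$ is positive semidefinite and $C^2$, and it vanishes when either argument is $a_0$. Thus

$$\langle D_t,D_{t'}\rangle_J=\frac{J(a_t,a_{t'})}{tt'}\longrightarrow d\qquad(t,t'\to0).\tag{14}$$

Here $d>0$, because $\psi\in\mathcal H_J$ and $\langle\psi,D_t\rangle_J\to\partial_v\psi(a_0)\ne0$.

For constants $b,B,\sigma$, to be fixed in this order, define

$$h^2=B\eta^{1/q}m^{1/2-1/q},\qquad\ell=b\sqrt m\,h.$$

Then $mh^2=B(m^\theta\eta)^{1/q}\to0$, so eventually $0<h<\ell<\sigma$. We add four atoms:

- $a_0$ and $a_h$ are heavy, with labels $0$ and $1$;
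- $a_\ell$ is light, with mass $3k/m$;
- $a_\sigma$ is light, with mass $1/(3km)$.

By Chebyshev's inequality and a union bound, the following hold with confidence $1-1/k$: heavy frequencies are at least $w$, the atom $a_\ell$ occurs between $1$ and $6k$ times, and $a_\sigma$ does not occur. We work on this event.

Let $g_0\in\operatorname{span}\{K_s:s\in F'\}$ interpolate the labels on $F'$, and put

$$g=g_0+(1-g_0(a_h))\,\frac{J_{a_\ell}}{J(a_h,a_\ell)}.$$

This function fits every heavy label. By (14), $|g(a_\ell)|\le2b\sqrt m$ for large $m$, and the coefficients of $g$ are $O(1/(h\ell))$. Its objective is therefore at most

$$24kb^2+C\eta\,m^{q-1}(h\ell)^{-q}=24kb^2+C(bB)^{-q}.$$

Choose $b$ small and then $B$ large so that this is at most $w/16$. Every minimizer is then within $1/4$ of each heavy label. It also satisfies $|f_{\mathbf z}(a_\ell)|\le\sqrt m$ and $\eta\|\alpha_{\mathbf z}\|_{q,m}^q\le1$.

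Write $f_{\mathbf z}=f_0+f_1$, where $f_1=\bar\alpha_{a_h}J_{a_h}+\bar\alpha_{a_\ell}J_{a_\ell}$ and $f_0$ is spanned by the sections at $F'$. The function $f_0$ agrees with $f_{\mathbf z}$ on $F'$, so it is bounded in $C^1$. Hence $1/4\le f_1(a_h)\le2$ and $|f_1(a_\ell)|\le C\sqrt m$.

By (13), $|\bar\alpha_s|\le\hat w_s^{1-1/q}\eta^{-1/q}$. Therefore

$$\|f_1\|_J^2=\bar\alpha_{a_h}f_1(a_h)+\bar\alpha_{a_\ell}f_1(a_\ell)\le C\eta^{-1/q}m^{1/q-1/2}\le C_2^2h^{-2},$$

where $C_2$ does not depend on $\sigma$. By (14), we can fix $\sigma$ so that $\|D_\sigma-D_h\|_J\le1/(8C_2)$ for all small $h$. Then

$$\frac{f_1(a_\sigma)}\sigma\ge\frac{f_1(a_h)}h-\frac1{8h}\ge\frac1{8h}.$$

Since $f_0$ is bounded, the atom $a_\sigma$ contributes at least $c/(mh^2)\to\infty$ to the error. ∎

It remains to combine these finite models into one distribution, in the manner of individual lower bounds [23].

*Proof of Theorem 2.* We have proved (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is immediate.

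Assume (a). Take the uniform distribution on a nonempty regular set $F$, with $y\equiv1$. It is attainable. Differentiating the objective along the ray through $\alpha_{\mathbf z}$ gives

$$q\eta\|\alpha_{\mathbf z}\|_{q,m}^q=2\langle1-f_{\mathbf z},f_{\mathbf z}\rangle_{\mathbf x}.$$

In probability, the right side tends to zero, while $\kappa\|\alpha_{\mathbf z}\|_{q,m}\ge\max_F|f_{\mathbf z}|\to1$. Hence $\eta_m\to0$.

Now suppose $\liminf m^\theta\eta_m=0$. Starting from any finite model, perform two extensions at each stage $k$. The first makes the support regular, so that the labels are interpolated by a combination $g_k$ of sections centred in the support. The second is supplied by Proposition 12, with sample size $m_k\ge k$.

Let the extension parameters decrease so fast that the models converge in total variation to a distribution $\rho$ with these properties:

- every atom retains at least half the mass it had at any stage;
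- $\|g_k-f_\rho\|_\rho\le1/k$;
- the law of $m_k$ observations is within $1/k$ of its law at stage $k$.

This is possible because each requirement only bounds the sum of the later parameters by a positive number already determined.

The limit is noise-free and attainable. At $m=m_k$, its squared error is at least $k/2$ with confidence $1-2/k$. This proves the divergence statement and completes (a)$\Rightarrow$(c). ∎

*Proof of Theorem 4.* We again build the marginal by extensions. At stage $k$, use Lemma 11 to choose a singular set $S_k$ strictly containing the current support. Let $e$ be a null vector of $K[S_k]$ with $\sum_s|e_s|=1$, and put $h_k=\sum_se_sK_s$. This function vanishes on $S_k$. Choose $u_k\in\Omega$ with $h_k(u_k)\ne0$.

Extend the marginal so that $u_k$ has mass $1/(km_k)$ and each point of $S_k$ has mass at least $2w_k$, where $w_k$ is independent of the large integer $m_k$. Make the later extensions so small that every atom retains half its mass, and that a sample of size $m_k$ lies in $S_k$ with confidence $1-2/k$. Define

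$$y=f_\rho(x),\qquad f_\rho=\sum_kc_kK_{u_k},\qquad c_k=\frac{2^{-k-1}}\kappa\,(km_k)^{-\beta/2}.$$

Then $|f_\rho|\le1/2$.

For an atom $u$ of mass $\pi$ we have $K_u=L_K(\mathbf 1_{\{u\}}/\pi)$. Hölder's inequality in the spectral expansion therefore gives

$$\big\||L_K|^{-\beta}K_u\big\|_\rho\le\kappa^{1-\beta}\pi^{-\beta/2}.$$

Multiplying by $c_k$ at $u=u_k$ and summing proves (5).

If the sample lies in $S_k$, every $f\in\mathcal H_{K,\mathbf x}$ satisfies $\sum_se_sf(s)=0$. On the other hand, if the later $m_j$ are large enough,

$$\Big|\sum_se_sf_\rho(s)\Big|=\Big|\sum_{j\ge k}c_jh_k(u_j)\Big|\ge\tfrac12c_k|h_k(u_k)|.$$

So $f$ differs from $f_\rho$ by at least this amount at some point of $S_k$. The amount is below $1/2$, so the same is true after clipping.

The squared error is thus at least $w_kc_k^2h_k(u_k)^2/4=b_km_k^{-\beta}$, where $b_k>0$ does not depend on $m_k$. Choose $m_k$ so large that $\omega_{m_k}\le b_k$. ∎

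**Remark 13.** The argument also settles the classical scheme (2). For a positive semidefinite nondegenerate $K\in C^2$, it is consistent for every attainable distribution if and only if $\gamma_m\to0$ and $\liminf m\gamma_m>0$.

For sufficiency, note that $\|f_{\mathbf z,\gamma}\|_K=O(\sqrt m)$. Repeat the consistency proof with $g$ in place of $f_{\alpha^*}$, using Lemma 7(ii) for the unit ball of $\mathcal H_K$.

The necessity of $\gamma_m\to0$ follows by differentiating along a ray as above. For the second condition, omit $a_\ell$ in Case 2 and build the comparison function from $J_{a_h}/J(a_h,a_h)$, whose norm is $O(1/h)$. Take $h=B\sqrt\gamma$ and use $\|f_1\|_J\le\|f_{\mathbf z,\gamma}\|_K\le\gamma^{-1/2}$.
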